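# Transient amplification in stable random networks: exact singular value moments and a semicircle law

Claude

*Autonomous unpublished manuscript*

## Abstract

The inputs that a linear recurrent network amplifies are determined by the singular values of its propagator. We determine their distribution, in the limit of many neurons, for networks with an arbitrary bounded spectrum and independent Gaussian couplings between Schur modes. This class includes the classical Gaussian network. The distribution follows from one scalar integral equation, which we solve by an explicit formula for every moment at every time. The formula bounds the gain of the network by the integrated absolute autocorrelation of its response to a random input. When the rightmost eigenvalues have a density along a vertical line, we prove that the corresponding logarithmic singular values follow a mixture of semicircle laws at long times. These results apply to Gaussian networks of coupling strength $g$ that are conditioned to be stable. If no eigenmode is allowed to decay more slowly than an isolated neuron, and $g$ tends to infinity after the network size, about 21.5% of the input directions are amplified by a diverging factor at any fixed positive time. The maximal gain available to an extensive number of inputs is then $\exp((0.335\ldots+o(1))g)$.

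## Significance statement

Randomly connected linear networks amplify their inputs only weakly unless they are close to instability. Models of transient coding have therefore relied on designed or optimized connectivity. We show that in large, strongly coupled Gaussian networks, selecting for stability is enough: a typical stable network has a number of strongly amplified channels proportional to its size. We compute that number and the gains of the channels.

## Introduction

A stable network can respond to a brief stimulus with a large excursion of activity, from which the stimulus can be decoded. Bondanelli and Ostojic (2018) showed that the channels of such a code are the singular vectors of the propagator, and that their gains are its singular values. For independent Gaussian connections, they found that at most about 9% of the singular values grow initially. They identified the singular value decomposition at later times as an open problem. Strong amplification away from instability has instead been obtained with structured connectivity, either low-rank or optimized for stability (Hennequin et al., 2012, 2014). Simulations with prescribed eigenvalues and random Schur couplings show that the arrangement of the spectrum also has a large effect (Christodoulou et al., 2022).

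Several parts of the problem are understood. The mean squared singular value goes back to Chalker and Mehlig (1998). Singular value moments are known for powers and scalar shifts of a Gaussian triangular matrix (Śniady, 2003; Aagaard and Haagerup, 2004), and mixed resolvent traces in complex matrix models have recursive expansions (Eynard and Orantin, 2005; Eynard and Prats Ferrer, 2006). For independent connections, Wang and Dai (2026) derived a matrix Dyson equation for the time-discretized propagator and solved it numerically; see also Clark (2026). Feng (2026) obtained moment asymptotics near instability and deduced the critical spectrum of the stationary covariance. To our knowledge, neither an explicit formula for all finite-time moments nor the singular value law of a stable, strongly coupled random network has been given.

Here we obtain both. We first derive a closed equation that holds for any bounded eigenvalue distribution. We then solve it for the moments and bound the gain. Finally, we establish a semicircle law at long times and apply it to Gaussian networks conditioned on stability.

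## Results

The activity of $N$ linear units obeys $\dot{\mathbf r}=-\mathbf r+J\mathbf r$, with propagator $P_t=e^{t(J-I)}$. We consider connectivity of the form

$$
J=U(D+T)U^*. \tag{1}
$$

Here $U$ is unitary and $D$ is diagonal. The eigenvalues $\lambda_i$ in $D$ are uniformly bounded, and their empirical distribution converges to a measure $\mu$. The matrix $T$ is strictly upper triangular and independent of $D$, with independent centered complex Gaussian entries of variance $g^2/N$. We call this a *Schur network* with parameters $(\mu,g)$. Its real counterpart has the same limit (see *Methods*). The classical network, with independent connections of variance $g^2/N$, corresponds to $\mu$ uniform on the disk of radius $g$.

**The limit $N\to\infty$ is always taken first.** We write $\tau=\lim N^{-1}\mathrm{Tr}$. The singular values of $P_t$ have a deterministic limiting distribution with compact support, which we describe by four quantities:

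- the fraction $n_t(A)$ of singular values larger than $A$;
- the moments $m_k(t)=\tau\big((P_t^*P_t)^k\big)$;
- the upper edge $\sigma_+(t)$ of the support;
- the gain $G=\sup_{t\ge0}\sigma_+(t)$.

Thus $G$ is the supremum of the amplifications reached by an extensive number of orthogonal inputs.

### A closed equation for the propagator

Let $C(s,u)=\tau(P_sP_u^*)$ be the two-time correlation of the response to a random unit input. It is determined by the spectrum through

$$
1+g^2\!\int_0^\infty\!\!\!\int_0^\infty e^{-xs-yu}C(s,u)\,ds\,du
=\exp\!\int\frac{g^2\,d\mu(\lambda)}{(x+1-\lambda)(y+1-\bar\lambda)}. \tag{2}
$$

This is the limiting form of the product formula of Chalker and Mehlig (1998). Equivalently, with convolution in both variables on the positive quadrant,

$$
g^2C=\sum_{n\ge1}\frac{\varphi^{*n}}{n!},\qquad
\varphi(s,u)=g^2\int e^{s(\lambda-1)+u(\bar\lambda-1)}\,d\mu(\lambda). \tag{3}
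$$

For the classical network, $C(s,u)=e^{-s-u}I_0(2g\sqrt{su})$, where $I_j$ denotes the modified Bessel function.

To distinguish inputs according to their amplification at a time $t>0$, we define

$$
K(s,u)=\tau\big(P_s\,(I-zP_t^*P_t)^{-1}P_u^*\big).
$$

This is the correlation of the trajectories that start from the right singular vectors of $P_t$, with weight $(1-z\sigma^2)^{-1}$ for singular value $\sigma$. In particular, $K(0,0)=1+\sum_{k\ge1}m_k(t)z^k$ for small $z$.

**Theorem 1.** *For every Schur network, every $t>0$ and every $z\notin[\sigma_+(t)^{-2},\infty)$,*

$$
\begin{aligned}
K(s,u)={}&C(s,u)+zK(s+t,u+t)\\
&+zg^2\!\int_0^s\!\!\int_0^u\!\big[K(t+p,t+q)K(s-p,u-q)-K(t+p,u-q)K(s-p,t+q)\big]\,dq\,dp .
\end{aligned} \tag{4}
$$

*This equation has a unique solution as a power series in $z$ with continuous coefficients. It therefore determines the distribution of the singular values.*

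### All moments of the singular values

The solution of Eq. (4) is a sum over trees. For $\mathbf s\in\mathbb R^k$, call $\sum_{i\in E}(s_i-t)$ the *excess* of a set of indices $E$. Let $B$ be a rooted binary tree with leaves labeled $1,\dots,k$, with no left–right order. At each internal vertex, let $E$ and $E'$ be the leaf sets of the two children, and form the factor

$$
\mathbf 1[E\text{ has positive excess}]-\mathbf 1[E'\text{ has positive excess}].
$$

Let $\varepsilon_B(\mathbf s)$ be the product of these factors, and set

$$
\chi(\mathbf s,\mathbf u)=\frac1{(k-1)!}\sum_B\varepsilon_B(\mathbf s)\,\varepsilon_B(\mathbf u).
$$

This piecewise constant function depends neither on which child is called $E$ nor on the network. Let $\Delta_j$ be the set of $\mathbf s\in[0,\infty)^k$ with $s_1+\dots+s_j=kt$ and $s_i=0$ for $i>j$. It carries the measure $ds_1\cdots ds_{j-1}$, which is a unit point mass when $j=1$.

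**Theorem 2.** *For every Schur network, every $t>0$ and every $k\ge1$,*

$$
m_k(t)=\frac1k\sum_{j=1}^k\binom kj g^{2(j-1)}\int_{\Delta_j}\!\int_{\Delta_j}\chi(\mathbf s,\mathbf u)\prod_{i=1}^jC(s_i,u_i)\,d\mathbf s\,d\mathbf u. \tag{5}
$$

*Moreover, $|\chi|\le1$ almost everywhere on $\Delta_j\times\Delta_j$. For almost every $\mathbf s\in\Delta_j$, one has $\chi(\mathbf s,\mathbf u)=1$ for all $\mathbf u$ sufficiently close to $\mathbf s$.*

For example, $\chi=\operatorname{sgn}(s_1-t)\operatorname{sgn}(u_1-t)$ when $k=2$. The two stated properties of $\chi$ are the only ones needed below.

### The maximal amplification

Eq. (5) controls the response to the best inputs in terms of the response to a random one.

**Theorem 3.** *For every Schur network and every real $x>\max_{\lambda\in\operatorname{supp}\mu}\operatorname{Re}\lambda-1$,*

$$
\sigma_+(t)^2\le e^{2xt}\Big(1+g^2\!\int_0^\infty\!\!\!\int_0^\infty e^{-x(s+u)}|C(s,u)|\,ds\,du\Big). \tag{6}
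$$

*Suppose in addition that $\operatorname{supp}\mu\subset\{\operatorname{Re}\lambda<1\}$. Then $G^2\le1+g^2\iint|C|$, and when $C\ge0$ this reads*

$$
G^2\le\exp\int\frac{g^2\,d\mu(\lambda)}{|1-\lambda|^2}. \tag{7}
$$

*For any fixed such $\mu$, whatever the sign of $C$,*

$$
\lim_{g\to\infty}\frac{\log G^2}{g^2}=\max_{\omega\in\mathbb R}\int\frac{d\mu(\lambda)}{|1+i\omega-\lambda|^2}. \tag{8}
$$

The classical network shows that the prefactor one in Eq. (7) cannot be reduced.

**Corollary.** *For the classical network with $g<1$, one has $G\le(1-g^2)^{-1/2}$, and the ratio of the two sides tends to one as $g\uparrow1$. At $g=1$ and as $t\to\infty$, one has $\sigma_+(t)^2\sim et$ and, for every $y>0$,*

$$
t^{3/2}\,n_t(\sqrt{yt})\longrightarrow\frac2{3\pi^2}\int_0^\pi\Big(\theta\cot\theta+\log\frac{\sin\theta}{y\theta}\Big)_+^{3/2}d\theta. \tag{9}
$$

The proof is in Appendix A. The asymptotic statements of this corollary can also be derived from Lemmas 2.7 and 2.8 of Feng (2026). For the classical network, the largest singular value itself converges to $\sigma_+(t)$ (Haagerup and Thorbjørnsen, 2005; Schultz, 2005).

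### A semicircle law at long times

In a normal network, modes with a common decay rate give identical singular values. Random Schur couplings separate the logarithms of these singular values by amounts of order $\sqrt t$. Let $X$ have the semicircle density $\frac2\pi\sqrt{1-x^2}$ on $[-1,1]$, and write $S(y)=\mathbb P(X>y)$.

**Theorem 4.** *Consider a Schur network with $\operatorname{supp}\mu\subset\{\operatorname{Re}\lambda\le a\}$. Assume that the restriction of $\mu$ to the line $\lambda=a+i\omega$ has a density $\rho(\omega)$. Then for every real $y$,*

$$
\lim_{t\to\infty}n_t\Big(e^{-(1-a)t+y\sqrt t}\Big)=\int_{\rho>0}\rho(\omega)\,S\Big(\frac{y}{\sqrt{2\pi g^2\rho(\omega)}}\Big)\,d\omega. \tag{10}
$$

*If also $0<\|\rho\|_\infty<\infty$ and the rest of $\mu$ has a bounded density in the plane, then*

$$
\log\sigma_+(t)=-(1-a)t+\Big(\sqrt{2\pi g^2\|\rho\|_\infty}+o(1)\Big)\sqrt t. \tag{11}
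$$

Each frequency band thus contributes its own semicircle, which is wider where the eigenvalues are more crowded. Half of the singular values associated with the line lie above the level $e^{-(1-a)t}$ predicted by the eigenvalues.

### Random networks conditioned on stability

We now draw $J$ with independent centered Gaussian entries of variance $g^2/N$, real or complex. We condition on all its eigenvalues having real part at most $a$, where $0\le a<g$. The choice $a=1$ imposes only stability. The choice $a=0$ forbids any eigenmode from decaying more slowly than an isolated neuron.

The conditioning places a positive fraction of the eigenvalues on the line $\operatorname{Re}\lambda=a$ in the limit (Armstrong et al., 2014). The limiting spectrum was recently found explicitly (Byun, 2026; see also arXiv:2612.41464 and arXiv:2612.49298). Appendix B verifies it in the following parametrization. Put $b=a/g$, and choose $\alpha\in(0,\pi/2)$ and $c>0$ such that

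$$
c^2=\frac{\pi}{\pi+\alpha-\sin\alpha\cos\alpha},\qquad b=\frac c\pi\big[(\pi+\alpha)\cos\alpha-\sin\alpha\big]. \tag{12}
$$

The eigenvalues of $J/g$ have a density $\rho_b$ on the line, given in Eq. (24). Its maximum is $\kappa(b)/\pi$ and its mass is $M(b)$, where

$$
\kappa(b)=c(1-\cos\alpha),\qquad
M(b)=\frac{c^2}{\pi^2}\big[(\pi+\alpha)(\alpha-\sin\alpha\cos\alpha)+\sin\alpha\,(\sin\alpha-\alpha\cos\alpha)\big]. \tag{13}
$$

**Theorem 5.** *As $N\to\infty$, the singular value distribution of the propagator of the conditioned network converges in probability to that of a Schur network. Eqs. (10) and (11) hold with $\rho(\omega)=\rho_b(\omega/g)/g$. In particular:*

1. *If $a=1$ and $g>1$, then as $t\to\infty$, for every fixed $A>0$,*
$$
n_t(A)\to\tfrac12M(1/g),\qquad \log\sigma_+(t)\sim\sqrt{2\kappa(1/g)\,gt}.
$$

2. *If $a=0$, then as $g\to\infty$, for every fixed $t>0$ and real $y$,*
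$$
n_t\big(e^{y\sqrt g}\big)\to\int_{\rho_0>0}\rho_0(\omega)\,S\Big(\frac y{\sqrt{2\pi t\rho_0(\omega)}}\Big)\,d\omega. \tag{14}
$$
*In the same limit, for every fixed $A>0$,*
$$
n_t(A)\to\tfrac12M(0)=0.215\ldots,\qquad \frac{\log G}{g}\to\tfrac12\kappa(0)=0.335\ldots \tag{15}
$$

For $b=0$, the angle $\alpha=1.3518\ldots$ solves $\tan\alpha=\pi+\alpha$. Gains with logarithm of order $\sqrt g$ appear within one membrane time constant. The maximal gain is attained, to leading exponential order, at $t=\kappa(0)g/2$.

## Discussion

In the classical network, a single parameter sets both the eigenvalues and the Schur couplings, so that stability limits the couplings. Conditioning on stability moves the eigenvalues and leaves the law of the couplings unchanged. Theorem 5 shows that this is enough to produce an extensive number of strongly amplified channels. The conditioning event is exponentially rare in $N^2$, so some mechanism must still select stable networks. The theorem gives a reference against which a stabilization procedure, such as that of Hennequin et al. (2014), can be compared. We do not claim that such procedures sample the conditioned distribution.

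Christodoulou et al. (2022) observed that the imaginary parts of the eigenvalues strongly affect amplification. Theorem 4 quantifies this effect through the density $\rho$. Related laws for logarithmic singular values are known for Brownian motion on matrix groups, whose generator is redrawn at each instant (Auer and Voit, 2025). Here the connectivity is fixed, and dephasing between modes plays the role of fresh noise.

The analysis has several limits. At a general finite time, we obtain the distribution through its moments, without an elementary formula for its density. Except in the classical network, our upper bounds do not cover a possible set of $o(N)$ outlying singular values. Finally, the dynamics are linear and the connectivity does not obey Dale's law.

## Methods

### The network model

We use a standard symmetry of the Gaussian Schur form.

**Lemma 1 (reordering).** *Fix $N$ and $D$. For any permutation of the eigenvalues, $D+T$ is unitarily equivalent to $D'+T'$, where $D'$ is the permuted diagonal and $T'$ has the law of $T$.*

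*Proof.* It suffices to exchange two adjacent eigenvalues. The blocks $\begin{pmatrix}\lambda&w\\0&\lambda'\end{pmatrix}$ and $\begin{pmatrix}\lambda'&w\\0&\lambda\end{pmatrix}$ are conjugate by a unitary that depends only on $\lambda,\lambda',w$. This conjugation rotates pairs of entries above and to the right of the block. Given $w$, these entries remain independent Gaussians of the same variance. ∎

Dykema and Haagerup (2004) proved that, with the eigenvalues in random order, normalized traces of polynomials in $J$ and $J^*$ converge to those of a bounded operator determined by $(\mu,g)$. By Lemma 1, the order is irrelevant. The norm of $T$ is bounded with probability tending to one, because $T+T^*$ and $i(T-T^*)$ are Wigner matrices. Gaussian concentration and polynomial approximation then give convergence in probability of all the traces used below.

In the real model, $U$ is orthogonal, $D$ is normal and block diagonal with blocks of size at most two, and $T$ has real Gaussian entries above the blocks. Split the indices into $L$ consecutive groups of nearly equal size, without cutting a block. Deleting the entries of $T$ within groups changes $J$ by $O(L^{-1/2})$ in norm. What remains is a polynomial in $D$, the projections onto the groups, and one full Gaussian matrix.

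Real and complex Gaussian matrices are both asymptotically circular and free from bounded deterministic matrices (Mingo and Speicher, 2017). The two truncated models therefore have the same limits along any subsequence on which the joint distribution of $D$ and the projections converges. Letting $L\to\infty$ shows that the real and complex models have the same limit. From now on we use the complex model with deterministic $D$.

### Derivation of the closed equation

The idea is to add one eigenvalue at the top of the Schur form and then remove it from the bottom.

Put $Z=D+T-I$ and $P=e^{tZ}$. Take $x$ with large real part, and let $Q=(x-Z)^{-1}$. Let $w$ be an independent Gaussian vector whose entries have variance $g^2/N$. Define

$$
Z'=\begin{pmatrix}x&w^*\\0&Z\end{pmatrix},\qquad v^*=w^*Q.
$$

The row vector $(1,v^*)$ is a left eigenvector of $Z'$ with eigenvalue $x$. Its kernel $\{(-v^*\xi,\xi)\}$ is the invariant subspace belonging to the other $N$ eigenvalues. On this subspace, $Z'$ acts as $\xi\mapsto Z\xi$, and the squared norm is $\xi^*\Sigma\xi$ with $\Sigma=I+vv^*$. Moving $x$ to the last position by Lemma 1, we conclude that the singular values of $\tilde P=\Sigma^{1/2}P\Sigma^{-1/2}$ have the same law as those of $P$.

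Let $z<0$ and $W=(I-zP^*P)^{-1}$. The determinant formula for a rank-two perturbation gives

$$
\det(I-z\tilde P^*\tilde P)=\frac{\det(\Sigma-zP^*\Sigma P)}{\det\Sigma}=\det(I-zP^*P)\,\frac{\mathcal D}{1+\|v\|^2},
$$

where

$$
\mathcal D=(1+v^*Wv)(1-z\,v^*PWP^*v)+z\,|v^*PWv|^2 .
$$

The two log-determinants involving $\tilde P$ and $P$ are integrable and have the same law. We thus obtain an identity that is exact at every $N$:

$$
\mathbb E\log\mathcal D=\mathbb E\log(1+\|v\|^2). \tag{16}
$$

The coordinates of $v$ satisfy $(x+1-\lambda_i)\bar v_i=\bar w_i+\sum_{j<i}\bar v_jT_{ji}$. Given the earlier coordinates, the right side is Gaussian with variance $(g^2/N)(1+\sum_{j<i}|v_j|^2)$. Hence, as in Bourgade and Dubach (2020),

$$
1+\|v\|^2=\prod_{i=1}^N\Big(1+\frac{g^2e_i}{N|x+1-\lambda_i|^2}\Big),
$$

with independent exponential variables $e_i$ of mean one. This product has bounded expectation. It converges in probability to the right side of Eq. (2) at $y=\bar x$.

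Since $w$ is independent of $Z$, each quadratic form in $w$ concentrates around $g^2$ times the corresponding normalized trace. Moreover, $Q=\int_0^\infty e^{-xs}e^{sZ}ds$. Write $\hat C$ for the double Laplace transform of $C$, and $\hat K_{ij}$ for that of $(s,u)\mapsto K(s+it,u+jt)$, where $i,j\in\{0,1\}$. At $y=\bar x$ we get

$$
\|v\|^2\to g^2\hat C,\qquad v^*P^iW(P^*)^jv\to g^2\hat K_{ij}.
$$

The first limit proves Eq. (2) at $y=\bar x$. Since $1\le\mathcal D\le(1+\|v\|^2)^2$, both logarithms in Eq. (16) are uniformly integrable. Passing to the limit gives

$$
(1+g^2\hat K_{00})(1-zg^2\hat K_{11})+zg^4\hat K_{10}\hat K_{01}=1+g^2\hat C. \tag{17}
$$

Holomorphic functions of $(x,y)$ that agree for $y=\bar x$ agree identically, so Eqs. (2) and (17) hold for independent $x$ and $y$. Inverting the Laplace transforms gives Eq. (3), and Eq. (4) for $z<0$. The other values of $z$ follow by analytic continuation.

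Eq. (4) expresses each coefficient of the power series through the earlier ones, which gives uniqueness. A compactly supported distribution is determined by its moments. This proves Theorem 1.

### Expansion over trees

For locally finite measures $\mathsf A$ and $\mathsf A'$ on $[0,\infty)^2$, let $\mathsf A\diamond\mathsf A'$ be the image of

$$
(\mathbf 1_{s_1>t}-\mathbf 1_{s_2>t})(\mathbf 1_{u_1>t}-\mathbf 1_{u_2>t})\,\mathsf A(ds_1du_1)\,\mathsf A'(ds_2du_2)
$$

under the map to $(s_1+s_2-t,\;u_1+u_2-t)$. This product is commutative, and it adds the excesses $s-t$ and $u-t$. Let $\delta$ be the unit mass at the origin, and put $\mathsf K=\delta+g^2K\,ds\,du$ and $\mathsf H=\delta+g^2C\,ds\,du$. Eq. (4) becomes

$$
\mathsf K=\mathsf H+\tfrac z2\,\mathsf K\diamond\mathsf K .
$$

This is the recursion for the exponential generating function of labeled binary trees. The coefficient of $z^{k-1}$ in $\mathsf K$ is therefore the image of

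$$
\frac1{k!}\sum_B\varepsilon_B(\mathbf s)\varepsilon_B(\mathbf u)\prod_{i=1}^k\mathsf H(ds_idu_i)
$$

under the map to $\big(\sum s_i-(k-1)t,\ \sum u_i-(k-1)t\big)$. Away from the origin, this coefficient has a continuous density, equal to $g^2m_k(t)$ at $(t,t)$. Choosing the $j$ factors that contribute $g^2C$ rather than $\delta$ gives Eq. (5).

To justify evaluation at the single point $(t,t)$, note that for almost every $\mathbf s\in\Delta_j$, no nonempty proper set $E$ has zero excess. Indeed:

- if $E$ contains none of $1,\dots,j$, its excess is $-|E|t$;
- if $E$ contains all of them, its excess is $(k-|E|)t$;
- otherwise, its excess is a nonconstant affine function on $\Delta_j$.

Every $\varepsilon_B$ is constant near such a point $\mathbf s$. By dominated convergence, the simplex integrals are continuous in the two totals near $(kt,kt)$, as required.

**Lemma 2.** *If the total excess is zero and no nonempty proper set has zero excess, exactly $(k-1)!$ trees satisfy $\varepsilon_B(\mathbf s)\ne0$.*

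*Proof.* Let $\mathcal N(E)$ count the trees on $E$ in which the two children of every internal vertex have excesses of opposite signs. For $|E|\ge2$,

$$
\mathcal N(E)=\sum\mathcal N(E_-)\,\mathcal N(E_+),
$$

where the sum runs over the splittings of $E$ into a part of negative excess and a part of positive excess.

We claim that if $E$ has nonnegative excess, then $\mathcal N(E)$ counts the orderings of $E$ in which all proper partial sums of the numbers $s_i-t$ are negative. If $E$ has negative excess, it counts those in which they are all positive. Both claims are trivial for $|E|=1$.

For the induction we use the path reversal familiar from Wiener–Hopf theory (Feller, 1971, Ch. XII). Cut an ordering of the first kind at its largest proper partial sum. The initial piece has negative excess and, read backwards, has positive proper partial sums. The final piece has positive excess and negative proper partial sums. Conversely, any two such pieces concatenate to an ordering of the first kind, with the cut at its largest proper partial sum. The orderings thus obey the same recursion as the trees. The second claim follows by changing signs.

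For the full set, exactly one cyclic rotation of each ordering has all its proper partial sums negative, namely the one that starts after the maximal partial sum. The count is therefore $k!/k$. ∎

It follows that $\sum_B\varepsilon_B(\mathbf s)^2=(k-1)!$ almost everywhere. The Cauchy–Schwarz inequality gives $|\chi|\le1$, and local constancy gives $\chi=1$ near the diagonal. This proves Theorem 2.

### Bounds on the gain

Let $\Gamma$ be a rectangle surrounding $\operatorname{supp}\mu-1$, with its right side on the line $\operatorname{Re}p=x$. Invert Eq. (2) by Cauchy's formula in each variable, and deform the contours to $\Gamma$ and its complex conjugate. Applying Cauchy–Schwarz in the exponent gives

$$
g^2|C(s,u)|\le\Big(\frac{|\Gamma|}{2\pi}\Big)^2e^{x(s+u)}\max_{p\in\Gamma}\,\exp\int\frac{g^2\,d\mu(\lambda)}{|p+1-\lambda|^2}. \tag{18}
$$

For $x$ as in Theorem 3, it follows that $\beta=\sup e^{-x(s+u)}|C|$ is finite. So is the expression $h$ in parentheses in Eq. (6).

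In Eq. (5), extract the factor $e^{2xkt}$ and use $|\chi|\le1$. Bound the last weighted factor $C$ by $\beta$, and integrate the others over the whole quadrant. This yields

$$
m_k(t)\le\frac\beta k\,e^{2xkt}\sum_{j=1}^k\binom kj(h-1)^{j-1}\le\beta\,e^{2xkt}h^{k-1}.
$$

Taking $k$-th roots and letting $k\to\infty$ proves Eq. (6). The choice $x=0$, together with Eq. (2), gives Eq. (7).

For the upper bound in Eq. (8), use Eq. (18) with $x=-\eta$ and with the other three sides of $\Gamma$ far from the spectrum. Insert the result in $G^2\le1+g^2\iint|C|$. For the lower bound, use $|C|\le G^2$ in Eq. (2) to get

$$
\exp\int\frac{g^2\,d\mu(\lambda)}{|1+\eta+i\omega-\lambda|^2}\le1+\frac{g^2G^2}{\eta^2}.
$$

In both cases, let $g\to\infty$ and then $\eta\downarrow0$. This proves Theorem 3.

### Removing and separating groups of eigenvalues

We turn to Theorem 4. A real shift of the spectrum multiplies $P_t$ by a scalar, so we may assume $a=1$.

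We describe a network by the finite measure $\nu=g^2\mu$, of mass $|\nu|=g^2$. By Lemma 1, a subset of the eigenvalues that represents $\nu'\le\nu$ has an invariant subspace on which $J$ is the Schur network described by $\nu'$.

Fix a nondecreasing Lipschitz function $f:\mathbb R\to[0,1]$ that vanishes near $-\infty$, and define

$$
\Phi_t[\nu]=|\nu|\lim_{N\to\infty}\frac1N\sum_{j=1}^Nf\Big(\frac{\log\sigma_j(P_t)}{\sqrt t}\Big).
$$

**Lemma 3.** *For any two such measures, and with $\|\cdot\|$ the total variation norm,*

$$
|\Phi_t[\nu]-\Phi_t[\nu']|\le\|\nu-\nu'\|. \tag{19}
$$

*If $\nu=\sum_l\nu_l$ is a finite sum of measures with disjoint compact supports, then*

$$
\Big|\Phi_t[\nu]-\sum_l\Phi_t[\nu_l]\Big|\le\frac{\operatorname{Lip}f}{\sqrt t}\Big(|\nu|+\sum_{l<l'}\iint\frac{d\nu_l(\lambda)\,d\nu_{l'}(\lambda')}{|\lambda-\lambda'|^2}\Big). \tag{20}
$$

*Proof.* By interlacing, restricting $P_t$ to an invariant subspace of codimension $d$ changes the number of singular values above any threshold by at most $d$. This proves Eq. (19) when $\nu'\le\nu$. In general, compare both measures with their minimum.

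For Eq. (20), choose distinct eigenvalues, divided into groups $E_l$ that approximate the $\nu_l$ and stay a positive distance apart. Let $V$ be the matrix obtained by listing an orthonormal basis of the invariant subspace of each group. Then $P_t=VP'V^{-1}$, where $P'$ is the direct sum of the propagators of the groups.

The Gel'fand–Naimark inequality (Bhatia, 1997, Theorem III.4.5) implies $\sum_j|\log\sigma_j(AB)-\log\sigma_j(B)|\le\sum_j|\log\sigma_j(A)|$ for invertible matrices, and likewise for $BA$. Let $\gamma_j$ be the eigenvalues of $V^*V$. They sum to $N$, and $2\log^+\gamma\le\gamma$. Therefore

$$
\sum_j|\log\sigma_j(P_t)-\log\sigma_j(P')|\le\sum_j|\log\gamma_j|\le N-\log\det V^*V. \tag{21}
$$

Let $\operatorname{vol}(E)$ be the volume spanned by the unit eigenvectors indexed by $E$, and put $F(E)=-\mathbb E\log\operatorname{vol}(E)^2$. For $i,j\notin E$, pass to the Schur form that begins with $E,i,j$. Modulo the span of the eigenvectors in $E$, the angle $\vartheta$ between eigenvectors $i$ and $j$ satisfies $\sin^{-2}\vartheta=1+|w|^2/|\lambda_i-\lambda_j|^2$. Here $w$ is Gaussian with variance $g^2/N$, by Lemma 1. Hence

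$$
F(E\cup\{i,j\})-F(E\cup\{i\})-F(E\cup\{j\})+F(E)=\mathbb E\log\Big(1+\frac{|w|^2}{|\lambda_i-\lambda_j|^2}\Big)=:F_{ij}.
$$

The right side does not depend on $E$, and $F$ vanishes on sets of size at most one. So $F(E)$ is the sum of $F_{ij}$ over the pairs in $E$.

Since $|\det V|=\operatorname{vol}(\bigcup_lE_l)/\prod_l\operatorname{vol}(E_l)$, the quantity $-\mathbb E\log\det V^*V$ is the sum of $F_{ij}$ over pairs in different groups. Also $F_{ij}\le g^2/(N|\lambda_i-\lambda_j|^2)$. Take expectations in Eq. (21), multiply by $g^2/N$ and let $N\to\infty$. This gives Eq. (20). ∎

### The limit of a wide frequency band

We next compute the singular values at fixed $t$ when the frequencies are spread over a wide range. Let $\psi\ge0$ be smooth, nonzero and compactly supported. Take $\nu=\psi(\omega/L)\,d\omega$ on the line $1+i\mathbb R$. In Eq. (3),

$$
\varphi(s,u)=L\hat\psi\big(L(s-u)\big),\qquad\hat\psi(v)=\int\psi(\omega)e^{i\omega v}d\omega.
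$$

Inserting Eq. (3) into Eq. (5) gives

$$
g^2m_k(t)=\frac1k\sum_{(n_1,\dots,n_k)\ne0}\frac1{n_1!\cdots n_k!}\iint\chi(\mathbf s,\mathbf u)\prod_{l=1}^n\varphi(p_l,q_l)\,d\mathbf p\,d\mathbf q.
$$

Here $n=\sum n_i$, and $\mathbf p,\mathbf q$ range over the nonnegative vectors in $\mathbb R^n$ with sum $kt$. The coordinates $s_i$ and $u_i$ are the sums of the $i$-th group of $n_i$ coordinates of $\mathbf p$ and $\mathbf q$.

Substitute $\mathbf q=\mathbf p-\mathbf v/L$, where $\sum v_l=0$. By Theorem 2, $|\chi|\le1$ and $\chi\to1$ almost everywhere as $L\to\infty$. The double integral divided by $L$ therefore converges to

$$
\frac{(kt)^{n-1}}{(n-1)!}\,\hat\psi^{*n}(0)=\frac{(2\pi kt)^{n-1}}{(n-1)!}\int\psi^n .
$$

It is bounded in modulus by $\|\hat\psi\|_\infty(kt\|\hat\psi\|_1)^{n-1}/(n-1)!$. The factors $1/\prod n_i!$ with a given $n$ add up to $k^n/n!$, so we may pass to the limit term by term:

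$$
\frac{g^2m_k(t)}L\longrightarrow\int\psi\sum_{j\ge0}\frac{(2\pi k^2t\psi)^j}{j!\,(j+1)!}\,d\omega=\int\psi\;\mathbb E\,e^{2k\sqrt{2\pi t\psi}\,X}\,d\omega.
$$

These are the moments of a compactly supported measure for $\sigma^2$, so the distributions converge. By Eq. (19), we may approximate a multiple of an indicator function by such profiles $\psi$.

Let $\nu_{r,\ell}$ denote the measure with constant density $r$ on a segment of length $\ell$ of the line. The position of the segment is irrelevant, since an imaginary shift multiplies $P_t$ by a phase. We have shown that for every $t>0$,

$$
\lim_{\ell\to\infty}\frac{\Phi_t[\nu_{r,\ell}]}\ell=\phi(r),\qquad\phi(r)=r\,\mathbb Ef\big(\sqrt{2\pi r}\,X\big). \tag{22}
$$

### The long-time limit

Lemma 3 transfers Eq. (22) to a segment of fixed length. Place $L$ copies of $\nu_{r,\ell}$ along the line, separated by gaps of length $\eta\ell$. The double integral in Eq. (20) between one segment and all those above it is at most $r^2\log(1+1/\eta)$. By Eq. (19), completing the configuration to one segment of length $L(1+\eta)\ell$ changes $\Phi_t$ by at most $L\eta r\ell$.

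Divide by $L$ and let $L\to\infty$ at fixed $t$. Eq. (22) gives

$$
\big|\Phi_t[\nu_{r,\ell}]-(1+\eta)\ell\,\phi(r)\big|\le\eta r\ell+\frac{\operatorname{Lip}f}{\sqrt t}\Big(r\ell+r^2\log(1+1/\eta)\Big).
$$

Letting $t\to\infty$ and then $\eta\downarrow0$ shows that $\Phi_t[\nu_{r,\ell}]\to\ell\,\phi(r)$.

Now let $\nu$ satisfy the assumptions of Theorem 4. It can be approximated in total variation by its restriction to $\{\operatorname{Re}\lambda\le1-\eta\}$, plus finitely many constant densities on disjoint closed segments of the line. By Eq. (20), these pieces contribute additively as $t\to\infty$. The first piece contributes zero, because its singular values decay exponentially by Eq. (6). By Eq. (19), the approximation error is uniform in $t$. Hence

$$
\Phi_t[\nu]\longrightarrow\int\phi\big(g^2\rho(\omega)\big)\,d\omega.
$$

The limiting mixture has no atoms on $\mathbb R$. Approximating $\mathbf 1_{(y,\infty)}$ from above and below by functions $f$ therefore proves Eq. (10).

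The right side of Eq. (10) is positive for $y<\sqrt{2\pi r_*}$, where $r_*=g^2\|\rho\|_\infty$. This gives the lower bound in Eq. (11).

For the upper bound, use Eq. (18) with small $x>0$ and with the other three sides of $\Gamma$ fixed. The line contributes at most $\pi r_*/x$ to the exponent, and the planar part contributes $O(\log(1/x))$. Applying Eq. (6) with $x+1/t$ in place of $x$ gives

$$
\log\sigma_+(t)^2\le2xt+\frac{\pi r_*}x+O\big(\log t+\log(1/x)\big).
$$

The choice $x=\sqrt{\pi r_*/(2t)}$ completes the proof of Theorem 4.

### Conditioning on stability

**Eigenvalues.** The empirical eigenvalue distribution of $J/g$ satisfies a large deviation principle at speed $N^2$ (Petz and Hiai, 1998; Ben Arous and Zeitouni, 1998). Up to an additive constant and a positive factor, its good rate function is the strictly convex functional

$$
\mathcal I(\mu)=\int|\lambda|^2\,d\mu-\iint\log|\lambda-\lambda'|\,d\mu\,d\mu.
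$$

In the real case it is restricted to measures symmetric under conjugation.

The measures supported in $\{\operatorname{Re}\lambda\le b\}$ form a closed set, so the large deviation upper bound applies to them. The matching lower bound for the conditioning event is the usual one. Apply Jensen's inequality to the joint eigenvalue density, drawing eigenvalues or conjugate pairs independently from a smooth density supported in the open half-plane and away from the real axis. In the real case with odd $N$, add one real eigenvalue in a fixed interval. Translation, mollification and truncation show that such densities approach the constrained minimum of $\mathcal I$.

The conditioned eigenvalue distribution therefore converges in probability to the unique constrained minimizer $\mu_b$. Appendix B shows that $\mu_b$ satisfies all the assumptions of Theorem 4.

**Couplings.** Take the real or complex Schur form with the eigenvalues ordered by increasing modulus. The Jacobian of this decomposition depends only on the diagonal blocks, and the Gaussian weight factorizes (Edelman, 1997). The entries above the blocks are thus independent Gaussians of variance $g^2/N$, independent of the blocks. Conditioning on the spectrum does not affect them.

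In the real case, a block of size two differs in norm from a normal block with the same eigenvalues by at most a variable $d\ge0$. Given the spectrum, $d$ has density proportional to

$$
d\,e^{-Nd^2/(2g^2)}\big(d^2+4(\operatorname{Im}\lambda)^2\big)^{-1/2}
$$

(Edelman, 1997). This law is stochastically smaller than a Rayleigh law, so the largest of these variables tends to zero in probability.

Finally, only $o(N)$ eigenvalues lie outside a large fixed disk. They come last in the Schur form and can be removed by interlacing, as in Lemma 3. The limiting singular value distribution is therefore that of a Schur network whose spectrum is the dilation of $\mu_b$ by $g$.

**Asymptotics.** Part 1 of Theorem 5 now follows from Theorem 4, since $S$ is continuous and $S(0)=1/2$.

For $a=0$, the law of $J/g$ does not depend on $g$, and $P_t=e^{-t}e^{gt(J/g)}$. Eq. (10) for $J/g$ at time $gt$ gives Eq. (14) and the first limit in Eq. (15). Eq. (11) gives

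$$
\log\sigma_+(t)=-t+\big(\sqrt{2\kappa(0)}+o(1)\big)\sqrt{gt}\qquad\text{as }gt\to\infty,
$$

with an error term that depends only on $gt$. When $gt$ is bounded, so is $\sigma_+(t)$. Maximizing over $t$ gives $\log G\sim\kappa(0)g/2$. This proves Theorem 5.

## Supplementary information

### Appendix A

We prove the Corollary. For the uniform measure on the disk of radius $g$, the right side of Eq. (2) equals $\big(1-g^2/((1+x)(1+y))\big)^{-1}$. Since $C\ge0$, Eq. (7) gives $G^2\le1/(1-g^2)$. At $g=1$, Eq. (6) with $x=1/(2t)$ gives $\sigma_+(t)^2\le(e+o(1))t$.

Take $g=1$ and expand each factor as $C(s_i,u_i)=e^{-s_i-u_i}\sum_{n_i}(s_iu_i)^{n_i}/(n_i!)^2$. Dirichlet's integral gives

$$
\int_{\Delta_j}\!\int_{\Delta_j}\prod_{i=1}^jC(s_i,u_i)\,d\mathbf s\,d\mathbf u=\frac{(kt)^{j-1}}{(j-1)!}\,e^{-2kt}I_{j-1}(2kt)\sim\frac{(kt)^{j-3/2}}{2\sqrt\pi\,(j-1)!}.
$$

The terms with $j<k$ in Eq. (5) are thus of lower order as $t\to\infty$.

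For $j=k$, normalize the integrand to a probability distribution. Given $n=\sum n_i$, all compositions $(n_i)$ are equally likely. Given the composition, $\mathbf s/(kt)$ and $\mathbf u/(kt)$ are independent Dirichlet vectors with parameters $n_i+1$. By the multinomial theorem, $\mathbf s/(kt)$ is uniform on the simplex. Since $n\to\infty$ in probability, $(\mathbf s-\mathbf u)/t\to0$ in probability. Hence $\chi\to1$ in probability, and

$$
t^{3/2-k}\,m_k(t)\longrightarrow\frac{k^{k-3/2}}{2\sqrt\pi\,k!}. \tag{23}
$$

Put $\Lambda(\theta)=\theta\cot\theta+\log(\sin\theta/\theta)$. Hankel's integral for $1/\Gamma$, taken along the contour $\theta\cot\theta+i\theta$, gives $\pi^{-1}\int_0^\pi e^{k\Lambda(\theta)}d\theta=k^k/k!$. The limit in Eq. (23) is therefore the integral of $e^{k\ell}$ against $d\theta\,d\omega\,d\ell/(2\pi^2)$ over the region $0<\theta<\pi$, $\omega\in\mathbb R$, $\ell<\Lambda(\theta)-\omega^2$.

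Weight the distribution of $\sigma^2/t$ by $t^{3/2}\cdot\sigma^2/t$. The resulting measures have uniformly bounded support and convergent moments, so they converge weakly. Removing the weight on $(y,\infty)$ and integrating over $\omega$ and $\ell$ gives Eq. (9).

The limit in Eq. (9) is positive for $y<e$, so $\sigma_+(t)^2\sim et$. For $g<1$, the propagator at time $t$ is $e^{-(1-g)t}$ times the critical propagator at time $gt$. Taking $t=1/(2(1-g))$ gives $G^2\ge(1+o(1))/(2(1-g))$ as $g\uparrow1$, which matches the upper bound.

### Appendix B

For completeness, we verify the known constrained spectrum in the parametrization of Eq. (12). A solution $\alpha$ exists for $0\le b<1$ by continuity. Put $\xi(\theta)=b+c(\cos\theta-\cos\alpha)$ and expand $(\xi-b)_+=\sum_{n\ge0}v_n\cos n\theta$. Eq. (12) states that $v_0=c\cos\alpha-b$ and $c(c+v_1)=1$. Define

$$
Y(\theta)=c\sin\theta+\sum_{n\ge1}v_n\sin n\theta=c\sin\theta+\frac c\pi\int_0^\alpha\sin\vartheta\,\log\left|\frac{\sin\frac{\theta+\vartheta}2}{\sin\frac{\theta-\vartheta}2}\right|d\vartheta .
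$$

This function is positive on $(0,\pi)$. Integration by parts gives

$$
Y(\theta)=\frac c\pi\left[(\pi+\alpha)\sin\theta+(\cos\theta-\cos\alpha)\log\left|\frac{\sin\frac{\theta+\alpha}2}{\sin\frac{\theta-\alpha}2}\right|\right].
$$

Let $\tilde\Omega=\{\xi(\theta)+iy:\ 0<\theta<\pi,\ |y|<Y(\theta)\}$, and let $\Omega$ be its part with real part less than $b$. We claim that $\mu_b$ is the image of $\pi^{-1}$ times the area measure on $\tilde\Omega$ under $p(\xi+iy)=\min(\xi,b)+iy$. This measure has planar density $1/\pi$ on $\Omega$, and its density on the line is

$$
\rho_b(\omega)=\frac c\pi\int_0^\alpha\mathbf 1\big[Y(\theta)>|\omega|\big]\sin\theta\,d\theta. \tag{24}
$$

The maximum of $\rho_b$ is $c(1-\cos\alpha)/\pi$ and its mass is $(2c/\pi)\int_0^\alpha Y\sin\theta\,d\theta$. One more integration by parts gives Eq. (13).

To prove the claim, define for $|\zeta|\ge1$

$$
q(\zeta)=c\zeta-2v_0-\sum_{n\ge1}v_n\zeta^{-n},\qquad w(\zeta)=c(\zeta+\zeta^{-1})-2v_0 .
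$$

On the unit circle, $q=p(\xi+iY)$ and $w=2\xi$. Let $z$ lie off this boundary curve and off the line. The curve winds once around $z$ if $z\in\Omega$, and zero times otherwise. By the argument principle, $q(\zeta)=z$ has no solution with $|\zeta|>1$ in the first case and exactly one in the second.

Let $\mathcal G(z)$ be the Cauchy transform of the proposed measure. We evaluate $\frac1{2\pi i}\oint_{|\zeta|=1}w\,dq/(z-q)$ in two ways. Stokes' formula on $\tilde\Omega$, applied to $2\xi\,dp/(z-p)$, gives $\mathcal G(z)-2\operatorname{Re}z\,\mathbf 1_\Omega(z)$. Residues outside the circle give $-z$, plus $w(q^{-1}(z))$ when $z\notin\Omega$. Hence

$$
\mathcal G(z)=\bar z\ \text{ in }\Omega,\qquad\mathcal G(z)=w(q^{-1}(z))-z\ \text{ outside}.
$$

At infinity, $\mathcal G(z)\sim c(c+v_1)/z=1/z$, so the measure has mass one.

Let $\mathcal V(z)$ be $|z|^2$ minus twice the integral of $\log|z-\lambda|$ against this measure. It is continuous. Its derivative $\partial_z\mathcal V$ vanishes in $\Omega$ and equals $2\operatorname{Re}z-w$ outside. Three observations follow.

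1. On the unit circle, $2\operatorname{Re}q-w$ is real, and it vanishes except on the line, where $dq$ is imaginary. Taking limits from circles $|\zeta|>1$ shows that $\mathcal V$ is constant along the boundary curve, and hence on the support.
2. By the maximum principle, $\operatorname{Im}q$ has the sign of $\operatorname{Im}\zeta$, as does $\operatorname{Im}w$. Outside the support, $\partial\mathcal V/\partial(\operatorname{Im}z)=2\operatorname{Im}w$, so $\mathcal V$ increases with $|\operatorname{Im}z|$.
3. On the real axis to the left of $\Omega$ we have $\zeta<-1$, and
$$
2q-w=c(\zeta-\zeta^{-1})-2\sum_{n\ge0}v_n\zeta^{-n}<0,
$$
because the sum is a Poisson integral of $(\xi-b)_+$. So $\mathcal V$ increases towards the left.

Thus $\mathcal V$ is constant on the support and no smaller elsewhere in the half-plane. These conditions characterize the constrained minimizer of $\mathcal I$ (Saff and Totik, 1997, Theorem I.3.3).

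## References

Aagaard L, Haagerup U (2004). Moment formulas for the quasi-nilpotent DT-operator. *Int. J. Math.* 15.

Armstrong SN, Serfaty S, Zeitouni O (2014). Remarks on a constrained optimization problem for the Ginibre ensemble. *Potential Anal.* 41.

Auer M, Voit M (2025). An explicit formula for free multiplicative Brownian motions via spherical functions. *Indag. Math.*

Ben Arous G, Zeitouni O (1998). Large deviations from the circular law. *ESAIM Probab. Stat.* 2.

Bhatia R (1997). *Matrix Analysis*. Springer.

Bondanelli G, Ostojic S (2018). Coding with transient trajectories in recurrent neural networks. arXiv:1811.07592.

Bourgade P, Dubach G (2020). The distribution of overlaps between eigenvectors of Ginibre matrices. *Probab. Theory Relat. Fields* 177.

Byun SS (2026). What is the probability that all eigenvalues of a Ginibre matrix lie in a half-plane, and how are they distributed? arXiv:2612.26139.

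Chalker JT, Mehlig B (1998). Eigenvector statistics in non-Hermitian random matrix ensembles. *Phys. Rev. Lett.* 81.

Christodoulou G, Vogels TP, Agnes EJ (2022). Regimes and mechanisms of transient amplification in abstract and biological neural networks. *PLoS Comput. Biol.* 18, e1010365.

Clark DG (2026). Lyapunov spectrum of random neural networks. arXiv:2610.12426.

Dykema K, Haagerup U (2004). DT-operators and decomposability of Voiculescu's circular operator. *Amer. J. Math.* 126.

Edelman A (1997). The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law. *J. Multivariate Anal.* 60.

*Elliptic Ginibre ensembles under half-plane and index constraints.* arXiv:2612.41464.

Eynard B, Orantin N (2005). Mixed correlation functions in the 2-matrix model, and the Bethe ansatz. *J. High Energy Phys.* 08.

Eynard B, Prats Ferrer A (2006). 2-matrix versus complex matrix model, integrals over the unitary group as triangular integrals. *Commun. Math. Phys.* 264.

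Feller W (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley.

Feng P (2026). Covariance spectra of random linear systems near instability. arXiv:2610.34920.

Haagerup U, Thorbjørnsen S (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.* 162.

Hennequin G, Vogels TP, Gerstner W (2012). Non-normal amplification in random balanced neuronal networks. *Phys. Rev. E* 86, 011909.

Hennequin G, Vogels TP, Gerstner W (2014). Optimal control of transient dynamics in balanced networks supports generation of complex movements. *Neuron* 82.

Mingo JA, Speicher R (2017). *Free Probability and Random Matrices*. Springer.

Petz D, Hiai F (1998). Logarithmic energy as an entropy functional. *Contemp. Math.* 217.

Saff EB, Totik V (1997). *Logarithmic Potentials with External Fields*. Springer.

Schultz H (2005). Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. *Probab. Theory Relat. Fields* 131.

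Śniady P (2003). Multinomial identities arising from free probability theory. *J. Combin. Theory Ser. A* 101.

*Strip confinement probabilities and equilibrium measures for elliptic Ginibre ensembles.* arXiv:2612.49298.

Wang HA, Dai WP (2026). Full Lyapunov spectra of random neural networks, Part I: Finite-time and asymptotic theory. arXiv:2610.14922.
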